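# Online Selective Classification against Mistake-Matched Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether an online learner that sees labels only when it abstains can finish near the hindsight mistake–abstention curve of a class of $N$ selective classifiers. Its competitor is the least-abstaining classifier among those that make at most $\rho$ times as many mistakes as the learner itself. We determine, for every $\rho$, when $T^\alpha$ excess abstentions and $T^\mu$ mistakes can be guaranteed against adaptive adversaries. For $\rho\in[0,1]$ and bounds polylogarithmic in $N$, the frontier is
$$\alpha+\mu=1+\rho\min(\alpha,1-\alpha).$$
For fixed classes the frontier is discontinuous in $\rho$. It is $\alpha+\mu=1$ for all $\rho<1$, and jumps to $2\alpha+\mu=2$ at $\rho=1$, where four classifiers suffice for the lower bound. For $\rho>1$, the two quantities cannot both be sublinear.

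## 1 Introduction

Suppose that a device either answers a request locally or forwards it to a reliable, expensive server, and learns the correct answer only in the second case. After $T$ requests an auditor obtains all the labels and asks whether some fixed rule would have been just as accurate while forwarding far fewer requests. The device would like to pass this audit and also make few mistakes.

Gangrade, Kag, Cutkosky and Saligrama [GKCS21] introduced this feedback model and analysed it against error-free competitors. The auditor's statistic appears in their experiments as the *mistake-matched excess abstention* (MMEA). They report that it seems to grow as $\sqrt T$, but do not study it theoretically. We ask what can be guaranteed about it.

The difficulty is that the learner moves its own benchmark. Each of its mistakes enlarges the competitor's allowance, and none of these mistakes is observed. A classifier that was rightly discarded may therefore become the competitor later, which defeats version-space methods.

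We allow the competitor $\rho$ times the learner's mistakes. Thus $\rho=0$ is the original problem and $\rho=1$ is the MMEA. The exponents $(\alpha,\mu)\in(0,1)^2$ attainable for excess abstentions and mistakes are exactly the following.

| Dependence on $N$ | $0\le\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| Polylogarithmic | $\alpha+\mu\ge1+\rho\min(\alpha,1-\alpha)$ | $2\alpha+\mu\ge2$ | none |
| Arbitrary | $\alpha+\mu\ge1$ | $2\alpha+\mu\ge2$ | none |

In the first row the best common exponent is $(1+\rho)/(2+\rho)$, which sweeps from $1/2$ to $2/3$. In particular, the best simultaneous guarantee on mistakes and MMEA has exponent $2/3$.

The two rows correspond to the *logarithmically achievable* and *achievable* rates of [GKCS21]. They differ precisely when $0<\rho<1$. Their agreement at $\rho=0$ also shows that the polynomial dependence on $N$ in that paper is avoidable.

### 1.1 Related Work

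The closest work is [GKCS21]. For $\rho=0$ it attains the line $\alpha+\mu=1$ with polynomial dependence on $N$, and the line $2\alpha+\mu=2$ with logarithmic dependence. We use its Theorem 5 and Corollary 6: no rate with $\alpha+\mu<1$ is achievable at $\rho=0$ if one classifier abstains at a point where another predicts.

Constrained online learning usually fixes the benchmark's budget externally. Mannor et al. [MTY09] show that competing with the best feasible action in hindsight is then impossible in general, and Blum and Shao [BS20] give related obstacles for primary and secondary losses. Pareto regret [XK23, GX26] does compare realised loss vectors. However, it is bounded by the regret in any one coordinate, so in our game it vanishes for the learner that always abstains. Recent mistake–abstention trade-offs under adversarial injections [BEG+26] charge abstentions on an i.i.d. portion of the stream, and have no abstaining competitor.

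Several ingredients are borrowed. Algorithm 1 starts from the subsampled mixed loss of [GKCS21]. Raising a resource's price with its consumption is a classical idea [AAP93], also used in constrained online learning [SV24]. Algorithm 2 resembles continuous inspection plans [Dod43]. Algorithm 3 abstains in proportion to disagreement, following Neu and Zhivotovskiy [NZ20], and its update is a signed relative of implicit exploration [Neu15]. The first step of the proof of Theorem 2 is the hidden-block argument from apple tasting [HLL00].

## 2 Setting, and Problem Formulation

**The Game.** The label set $\mathcal Y$ is finite. The class $\mathcal F$ consists of $N$ maps $\mathcal X\to\mathcal Y\cup\{\bot\}$ and includes $f_\bot\equiv\bot$. The horizon $T\ge3$ is known. In round $t$, an adversary who knows the learner's strategy and all past play chooses $(X_t,Y_t)$. The learner sees $X_t$, plays $\widehat Y_t\in\mathcal Y\cup\{\bot\}$, and sees $Y_t$ exactly when $\widehat Y_t=\bot$. Given the past and $X_t$, the action and the label are independent.

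**Performance Metrics.** Let $M_t$ and $A_t$ count the learner's mistakes and abstentions up to time $t$. Put $m_t^f=\mathbb 1\{f(X_t)\notin\{\bot,Y_t\}\}$ and $a_t^f=\mathbb 1\{f(X_t)=\bot\}$, with partial sums $M_t^f$ and $A_t^f$. Call $f$ *admissible* at time $t$ if $M_t^f\le\rho M_t$, and define
$$\mathrm{Reg}_t^\rho=A_t-\min\{A_t^f: M_t^f\le\rho M_t\}.$$
The classifier $f_\bot$ is always admissible, and $\mathrm{Reg}^\rho_t$ is nondecreasing in $\rho$.

**Solution Concept.** We take the positive part of the regret, so that passing the audit on some runs cannot offset failing it on others.

**Definition.** A rate $(\alpha,\mu)\in(0,1)^2$ is *achievable at level $\rho$* if, for every finite class and every $\theta>0$, there is a $C$ such that for every $T$ some learner guarantees
$$\mathbb E[(\mathrm{Reg}_T^\rho)_+]\le CT^{\alpha+\theta},\qquad \mathbb E[M_T]\le CT^{\mu+\theta}$$
against all adversaries. It is *logarithmically achievable* if $C$ is bounded by a polynomial in $\log N$ depending only on $\alpha,\mu,\rho,\theta$.

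Our upper bounds hold with probability $1-\delta$, and give rates on taking $\delta=1/T$. Our lower bounds use binary labels and hold with probability bounded away from zero.

## 3 The Fractionally Matched Case

Let $\rho<1$. Suppose the learner charges $w(s)$ abstentions per mistake once it has made $s$ mistakes, where $w$ is increasing. If it ends with $S$ mistakes, it has paid about $\int_0^Sw$. An admissible classifier has paid at most $\rho Sw(S)$, however its mistakes are timed. These amounts agree when $w(s)\propto s^{1/\rho-1}$. At that price, small regret in the priced loss implies small excess abstention.

The scheme applies this rule to a subsampled mistake count. For a target $R\in[1,T]$, set
$$L=\log\frac{12N}{\delta},\quad \varepsilon=\frac{1-\rho}{14\log T},\quad \sigma=\rho+14\varepsilon,\quad s_0=\frac L{\varepsilon^2},\quad p=\frac RT,$$
$$w_0=\max\Big(R,\frac T{2R}\Big),\qquad w(s)=w_0\max(1,s/s_0)^{1/\sigma-1}.$$

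> **Algorithm 1: RISING-PRICE.** Start with $S_0=0$. In round $t$:
> 1. Set $w_t=w(S_{t-1}+1)$.
> 2. If $2R^2<T$ and $S_{t-1}+1\le s_0$, this is a *warm-up* round: replace every classifier's output $\bot$ by a fixed label. Write $\bar a_t^f,\bar m_t^f$ for the indicators after any replacement.
> 3. Let $\pi_t^f\propto\exp\big(-(\varepsilon/w_t)\sum_{s<t}\ell_s^f\big)$. Independently draw $f_t\sim\pi_t$ and $C_t\sim\mathrm{Bern}(p)$.
> 4. Abstain if $C_t=1$. Otherwise play the (possibly replaced) output of $f_t$.
> 5. Set $\ell_t^f=\bar a_t^f+w_tC_t\bar m_t^f$ and $S_t=S_{t-1}+C_t\langle\pi_t,\bar m_t\rangle$.

The following is proved in §B.

**Theorem 1.** *For $\rho\in[0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T^\rho\le2s_0R,\qquad M_T\le8s_0\,\frac TR\min\Big(R,\frac TR\Big)^\rho .$$

The last factor is necessary. An adversary first hides a block of about $T/R$ noisy labels between the learner's inspections. The resulting mistakes entitle a fresh classifier to err, and the learner must follow that classifier to keep its regret small. This causes further mistakes, which give the next classifier a larger entitlement. The compounding is quantified in §E.1.

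**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $\rho\in(0,1]$, let $T\ge T_0(\rho)$, and let $R\le T/\log^5T$ be a positive integer. There is a class with $N\le T$ such that every learner, against some adversary, has with probability at least $1/2$*
$$\mathrm{Reg}_T^\rho>R\qquad\text{or}\qquad M_T\ge\frac c{\log T}\,\frac TR\min\Big(R,\frac TR\Big)^\rho .$$

**Corollary 3.** *For $\rho\in[0,1)$, a rate is logarithmically achievable if and only if $\alpha+\mu\ge1+\rho\min(\alpha,1-\alpha)$.*

Sufficiency follows by taking $R=T^\alpha$. If the inequality fails and $\rho>0$, choose $\alpha'>\alpha$ for which it still fails. Achievability and Markov's inequality would then contradict Theorem 2 with $R=\lceil T^{\alpha'}\rceil$. For $\rho=0$, necessity is the cited lower bound of [GKCS21].

### 3.1 Better rates for fixed classes

Theorem 2 uses many contexts to hide the noisy block. When there are few, the learner can monitor each separately. Following [GKCS21, §5.2], group contexts by their *pattern* $(f(x))_{f\in\mathcal F}$. Let $K=|\mathcal Y|$, and let $Q\le(K+1)^N$ be the number of patterns. By monotonicity we may assume $\rho\ge1/2$. For $R\ge3$, set
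$$\lambda=1/R,\qquad L=\log(128QKT/\delta^2),\qquad \varepsilon=(1-\rho)/11,\qquad \eta=\varepsilon^2/(4L).$$

> **Algorithm 2: PATTERN-ODDS.** Start with $g^{z,y}=1$ for every pattern $z$ and label $y$. When $X_t$ has pattern $z$:
> 1. Abstain with probability $o=1/(1+\sum_yg^{z,y})$, and predict $y$ with probability $o\,g^{z,y}$.
> 2. After an abstention, multiply each $g^{z,y}$ by $\exp(\eta(\lambda-\mathbb 1\{Y_t\ne y\}))$.

**Theorem 4.** *Let $\rho\in[1/2,1)$ and $D=Q(2K+L)/\eta$. With probability at least $1-\delta$, Algorithm 2 satisfies $\mathrm{Reg}_T^\rho\le DR$ and $M_T\le2(T/R+D)$.*

The proof is in §C. Since $\mathrm{Reg}_T^\rho\ge\mathrm{Reg}_T^0$, the lower bound of [GKCS21] gives the converse.

**Corollary 5.** *For $\rho\in[0,1)$, a rate is achievable if and only if $\alpha+\mu\ge1$.*

## 4 The Exactly Matched Case

Both schemes above absorb their estimation errors in the slack $(1-\rho)M_T$. At $\rho=1$ there is no slack, so we need a sharper estimate. We measure each classifier's mistakes relative to a plurality vote, and inspect more often when that vote is contested. Set
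$$L=\log(4N/\delta),\qquad \eta=R/T,\qquad \zeta=1-e^{-\eta},\qquad \lambda=TL/R^2.$$

> **Algorithm 3: CONTESTED-VOTE.** Start with weights $v^f=1$. In round $t$, let $\pi\propto v$.
> 1. Let $y_t$ be a label predicted by the largest $\pi$-mass. Let $q$ be this mass, $b$ the mass that abstains, and $d=1-q-b$.
> 2. Abstain with probability $o=\min(1,b+2d+2\zeta)$. Otherwise predict $y_t$.
> 3. With $\widehat m_t=\mathbb 1\{y_t\ne Y_t\}$, update $v^f\leftarrow v^fe^{-\eta\lambda a_t^f}/G_t^f$, where
> $$G_t^f=1+\mathbb 1\{\widehat Y_t=\bot\}\,\big(e^{\eta(m_t^f-\widehat m_t)}-1\big)/o .$$

**Theorem 6.** *If $2\sqrt{TL}\le R\le T/8$, then with probability at least $1-\delta$, Algorithm 3 satisfies $\mathrm{Reg}_T^1\le20R$ and $M_T\le4T^2L/R^2$.*

This is proved in §D, and Theorem 2 already shows that it is tight for large classes. In contrast to §3.1, small classes offer no escape. A learner that hedges between two classifiers has a mistake count that fluctuates relative to theirs. The adversary can keep each upward fluctuation, use it to raise the noise level, and repeat. This is carried out in §E.2.

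**Theorem 7.** *There is a class of four classifiers with the following property. Fix $\alpha\in(1/2,1)$ and $\theta>0$, and put $R=T^\alpha$. There is a $c>0$ such that, for all large $T$, every learner, against some adversary, has with probability at least $c$*
$$\mathrm{Reg}_T^1>R\qquad\text{or}\qquad M_T\ge(T/R)^{2-\theta}.$$
*This holds even if every label is revealed after its round.*

**Corollary 8.** *At $\rho=1$, the achievable and the logarithmically achievable rates are both exactly those with $2\alpha+\mu\ge2$.*

For sufficiency take $R=2T^\alpha\sqrt L$ in Theorem 6, and always abstain if this exceeds $T/8$. For necessity, apply Theorem 7 at an exponent strictly between $\max(\alpha,1/2)$ and $1-\mu/2$, and use Markov's inequality.

**Beyond exact matching.** No larger allowance can be tolerated (§E.3).

**Proposition 9.** *For $\rho>1$ and $\mathcal F=\{f_\bot,f\}$ with $f\equiv1$, every learner has $\mathbb E[M_T]+\mathbb E[(\mathrm{Reg}_T^\rho)_+]=\Omega_\rho(T)$ against some adversary.*

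## 5 Discussion

Tying the competitor's allowance to the learner's own mistakes gives a benchmark that needs no prior error budget, and the results above determine all of its adversarial rates.

We have not determined the sharp logarithmic factors. Our lower bounds concern the positive part of the regret, and do not address its signed mean. They also use adaptive adversaries, so they are consistent with the $\sqrt T$ behaviour that [GKCS21] observed on shuffled data. The stochastic frontier for the MMEA remains open.

## A Two Standard Lemmas

**Lemma 10.** *Let $\xi_t\in[0,B]$ be adapted, with conditional means $\bar\xi_t$, and let $\varepsilon\in(0,1]$. With probability at least $1-2e^{-L}$, for all $t$,*
$$\Big|\sum_{s\le t}(\xi_s-\bar\xi_s)\Big|\le\varepsilon\sum_{s\le t}\bar\xi_s+BL/\varepsilon .$$

*Proof.* Since $e^z\le1+z+z^2$ on $[-1,1]$, the conditional mean of $e^{\pm\varepsilon\xi_t/B}$ is at most $e^{(\pm\varepsilon+\varepsilon^2)\bar\xi_t/B}$. Apply Ville's inequality to the two resulting supermartingales. ∎

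If $V,V'\ge0$ both lie within $\varepsilon\bar V+E$ of $\bar V$, and $\varepsilon\le1/3$, then eliminating $\bar V$ gives
$$V\le(1+3\varepsilon)V'+3E.\tag{1}$$

**Lemma 11.** *For nonnegative losses, nonincreasing $\eta_t>0$, and $\pi_t^f\propto\exp(-\eta_t\sum_{s<t}\ell_s^f)$, every $f$ satisfies*
$$\sum_t\langle\pi_t,\ell_t\rangle\le\sum_t\ell_t^f+\frac{\log N}{\eta_T}+\frac12\sum_t\eta_t\langle\pi_t,\ell_t^2\rangle .$$

*Proof.* Let $\Psi_t(\eta)=-\eta^{-1}\log\big(N^{-1}\sum_f\exp(-\eta\sum_{s\le t}\ell_s^f)\big)$, which is nonincreasing in $\eta$ by the power mean inequality. From $e^{-z}\le1-z+z^2/2$ for $z\geq 0$,
$$\langle\pi_t,\ell_t\rangle-\tfrac{\eta_t}2\langle\pi_t,\ell_t^2\rangle\le\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t).$$
The right sides sum to at most $\Psi_T(\eta_T)\le\sum_t\ell_t^f+\log N/\eta_T$. ∎

## B Analysis of RISING-PRICE

*Proof of Theorem 1.* Write $S=S_T$, $\bar S=\max(S+1,s_0)$, $W=w(\bar S)$, and $\bar A=\sum_t\langle\pi_t,\bar a_t\rangle$. Note that $\sigma\le1$, that $w_t$ is nondecreasing and at most $W$, and that $1\le L\le L/\varepsilon\le\varepsilon\bar S$.

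**Concentration.** Apply Lemma 10, conditioning on $(X_t,Y_t)$ before the learner's draws. Both $pM_T$ and $S$ lie within $\varepsilon pH+L/\varepsilon$ of $pH$, up to the following convention: here $H=\sum_t\langle\pi_t,\bar m_t\rangle$, and $M_T$ is replaced by its upper bound $\sum_t\bar m_t^{f_t}$. By (1),
$$pM_T\le(1+6\varepsilon)\bar S.\tag{2}$$
The same lemma gives, for every $f$,
$$\sum_tC_tm_t^f\le(1+\varepsilon)pM_T^f+L/\varepsilon,\qquad \sum_{\text{warm-up}}C_ta_t^f\le2p\sum_{\text{warm-up}}a_t^f+L,$$
and $\sum_tC_t\le2R+L$. Adding the Azuma–Hoeffding bound for $\sum_t\bar a_t^{f_t}$ yields
$$A_T\le2R+L+\bar A+\sqrt{TL/2}.\tag{3}$$
All of this holds outside an event of probability $(4N+7)e^{-L}\le\delta$.

**The competitor's loss.** Let $f$ be admissible at time $T$. By (2), $\sum_tC_tm_t^f\le(\rho+9\varepsilon)\bar S$. In warm-up rounds, $w_t=1/(2p)$, $\bar a_t^f=0$ and $\bar m_t^f\le m_t^f+a_t^f$. Hence
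$$\sum_t\ell_t^f\le A_T^f+W\Big(\sum_tC_tm_t^f+L\Big)\le A_T^f+(\rho+10\varepsilon)W\bar S.$$
Apply Lemma 11 with $\eta_t=\varepsilon/w_t$. We have $(\ell_t^f)^2=\bar a_t^f+w_t^2C_t\bar m_t^f$ and $\varepsilon T/(2w_0)\le R$, so
$$\bar A+(1-\varepsilon/2)\sum_tw_t(S_t-S_{t-1})\le A_T^f+(\rho+11\varepsilon)W\bar S+R.\tag{4}$$

**The learner's loss.** For $s\le u$ we have $w(s)\ge w(u)(s/u)^{1/\sigma-1}$, so $\int_0^uw\ge\sigma uw(u)$. The increments of $S_t$ are at most $1$, and therefore
$$\sum_tw_t(S_t-S_{t-1})\ge\int_0^Sw\ge\big(\sigma(S+1)-1\big)W.$$
If $S+1\ge s_0$, the last expression is at least $(\sigma-\varepsilon)W\bar S$. Then (4) gives
$$\bar A+\varepsilon W\bar S\le A_T^f+R.\tag{5}$$

**Abstention bound.** Since $w_0\ge\sqrt{T/2}$, we have $\sqrt{TL/2}\le w_0L\le\varepsilon W\bar S$. There are three cases.

- If $S+1\ge s_0$, then (3) and (5) give $A_T-A_T^f\le3R+L$.
- If $S+1<s_0$ and $2R^2<T$, every round is a warm-up round, so $A_T\le2R+L$.
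- Otherwise $W=R$ and $\bar S=s_0$, so (3) and (4) give $A_T-A_T^f\le s_0R+3R+L+RL$.

Each bound is at most $2s_0R$.

**Mistake bound.** If $S+1\ge s_0$, then (5) with $f=f_\bot$ gives $\varepsilon w_0s_0(\bar S/s_0)^{1/\sigma}\le2T$. As $\varepsilon s_0\ge2$, it follows that $\bar S\le s_0(T/w_0)^\sigma$. This also holds when $\bar S=s_0$, because $w_0\le T$. Finally, $T/w_0=\min(T/R,2R)$ and $(T/w_0)^{14\varepsilon}\le e$. Substituting in (2) proves the claim. ∎

## C Analysis of PATTERN-ODDS

*Proof of Theorem 4.* Odds change only on abstentions, and an abstention has probability below $\delta/(2T)$ when some odds of the current pattern exceed $2T/\delta$. So with probability at least $1-\delta/2$, all odds stay below $4T/\delta$.

Fix $z,y$, and let $g_t$ be the value of $g^{z,y}$ before round $t$. Let $m_y$ and $n_y$ count the wrong and the right predictions of $y$ on pattern $z$. Summing over the abstentions on $z$, define
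$$\widehat m=\sum g_t\mathbb 1\{Y_t\ne y\},\qquad \widehat n=\sum g_t\mathbb 1\{Y_t=y\},\qquad U=\lambda\widehat n+1/\eta.$$
The increments of $\widehat m$ and $\widehat n$ have the same conditional means as those of $m_y$ and $n_y$. Telescoping the update gives
$$0<g_{T+1}=1+(e^{\eta\lambda}-1)\widehat n-(1-e^{-\eta(1-\lambda)})\widehat m,$$
and likewise at earlier times. Using $e^x-1\le xe^x$ and $1-e^{-x}\ge xe^{-x}$, we obtain
$$(1-\lambda)\widehat m\le e^\eta U,\qquad \max_tg_t\le2\eta U.$$

Apply Lemma 10 to $m_y$ and $n_y$. For each power of two $B\in[1,8T/\delta]$, apply it also to $\widehat m$ and $\widehat n$ with increments multiplied by $\mathbb 1\{g_t\le B\}$. Over all $z,y,B$, the failure probability is at most $64QKTe^{-L}/\delta=\delta/2$.

Choose the least such $B\ge\max_tg_t$. Then $BL/\varepsilon\le4\eta UL/\varepsilon=\varepsilon U$, and (1) gives
$$m_y\le(1+3\varepsilon)\widehat m+3\varepsilon U,\qquad \widehat n\le(1+3\varepsilon)n_y+3\varepsilon U.$$
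The first inequality implies $(1-\lambda)m_y\le(1+7\varepsilon)U$. Since $3\lambda\le1$, the second implies $(1-\varepsilon)U\le(1+3\varepsilon)(\lambda n_y+1/\eta)$. As $\rho=1-11\varepsilon$,
$$\rho(1-\lambda)m_y\le\lambda n_y+1/\eta.\tag{6}$$

Now fix $f$, and let a subscript $z$ restrict counts to pattern $z$.

If $f$ abstains on $z$, then (6) gives $\rho m_y\le\lambda(m_y+n_y)+1/\eta$. Summing over $y$ yields $\rho M_z+\lambda A_z\le\lambda A_z^f+K/\eta$.

If $f$ predicts $y$ on $z$, it errs on three disjoint sets of rounds:

- the $m_y$ wrong predictions of $y$;
- for each $y'\ne y$, the $n_{y'}$ right predictions of $y'$, where $n_{y'}\ge\rho m_{y'}-2/\eta$ by (6);
- exactly $\lambda A_z-\eta^{-1}\log g^{z,y}_{T+1}\ge\lambda A_z-L/\eta$ abstention rounds.

Hence $\rho M_z+\lambda A_z\le M_z^f+(2K+L)/\eta$.

Summing over patterns gives $\rho M_T+\lambda A_T\le M_T^f+\lambda A_T^f+D$ for every $f$. An admissible $f$ yields the regret bound, and $f_\bot$ yields the mistake bound. ∎

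## D Analysis of CONTESTED-VOTE

*Proof of Theorem 6.* Here $\eta\le1/8$ and $\lambda\le1/4$. Since $o\ge2\zeta$, we have $G_t^f\ge1/2$. Let $\mathbb E_t$ condition on the past and on $(X_t,Y_t)$. Define the learner's expected loss and a potential by
$$\bar\ell_t=\lambda o+(1-o)\widehat m_t,\qquad V_t=e^{-\eta\sum_{s\le t}\widehat m_s}\sum_fv_{t+1}^f.$$
We claim that
$$\mathbb E_t[V_t/V_{t-1}]\le1-\zeta(1-2\zeta)\bar\ell_t+2\zeta^2\lambda.\tag{7}$$
Both cases below use $e^{-\eta\lambda}\le1-\lambda\zeta$.

**The vote is right.** Then $G_t^f=1$ except on the mass $d$ predicting other labels. There, since $e^\eta-1\ge\zeta$,
$$\mathbb E_t[1/G_t^f]\le1-\frac{o\zeta}{o+\zeta}\le1-\frac\zeta2.$$
The left side of (7) is thus at most $1-\zeta(\lambda b+d/2)$. Also $\bar\ell_t=\lambda o\le\lambda b+d/2+2\lambda\zeta$, which proves (7).

**The vote is wrong.** Let $d'\le\min(q,d)$ be the mass predicting $Y_t$. Then $o-b\ge\min(q+d,2d)\ge2d'$. Each mistaken classifier's contribution to the potential is multiplied by $1-\zeta$. For the others,
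$$e^{-\eta}\,\mathbb E_t[1/G_t^f]=1+\frac{\zeta^2(1-o)}{o-\zeta}\le1+\frac{2\zeta^2(1-o)}o.$$
Since $b+d'\le o$, the left side of (7) is at most
$$1-\zeta\big(1-(1-\lambda)b-d'\big)+2\zeta^2(1-o).$$
Now $1-o\le\bar\ell_t=1-(1-\lambda)o\le1-(1-\lambda)b-d'$, which proves (7).

**Conclusion.** By (7) and Markov's inequality, except with probability $e^{-L}$,
$$\log V_T\le\log N+L-\zeta(1-2\zeta)\sum_t\bar\ell_t+2\eta^2\lambda T.$$
For each $f$, the product $\prod_tG_t^fe^{-\eta(m_t^f-\widehat m_t)}$ has mean one. So, except with probability $Ne^{-L}$, every $f$ satisfies
$$\log V_T\ge-\eta(M_T^f+\lambda A_T^f)-L.$$
By Lemma 10, $\Lambda:=M_T+\lambda A_T\le(1+\eta)\sum_t\bar\ell_t+L/\eta$, except with probability $2e^{-L}$.

Combine these using $\zeta(1-2\zeta)\ge\eta(1-3\eta)$ and $L/\eta=\eta\lambda T=\lambda R$. For every $f$,
$$(1-4\eta)\Lambda\le M_T^f+\lambda A_T^f+6\lambda R.$$
Taking $f=f_\bot$ gives $M_T\le\Lambda\le\frac72\lambda T$. Hence $4\eta\Lambda\le14\lambda R$, and $\Lambda\le M_T^f+\lambda A_T^f+20\lambda R$. If $M_T^f\le M_T$, this implies $A_T-A_T^f\le20R$. ∎

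## E Lower Bounds

All classifiers here take values in $\{1,\bot\}$. *Noise $\gamma$* means that the label is $0$ with probability $\gamma$ and $1$ otherwise. For $\gamma\le1/2$, any prediction is then wrong with probability at least $\gamma$.

Each class has an idle context on which every classifier except $f_\bot$ predicts $1$. The adversary presents it, with label $1$, once its construction ends, or as soon as $\mathrm{Reg}_t^\rho>R$. In the latter case the witness is not $f_\bot$, so its counts freeze while the learner's cannot decrease. Thus $\mathrm{Reg}_T^\rho>R$, and we say that the adversary *wins*.

### E.1 Proof of Theorem 2

Put $\xi=1/\log T$, $\sigma=\rho e^{-4\xi}$, $\ell=\lfloor T/(16R)\rfloor$ and $c_0=\ell+R$. Define
$$n_j=\lceil\xi c_j\rceil,\quad c_{j+1}=c_j+n_j,\quad k_j=\frac\ell4\Big(\frac{c_j}{c_0}\Big)^\sigma,\quad \gamma_j=(1+\xi)\sigma\frac{k_j}{c_j}.$$
For large $T$, we have $n_j\le2\xi c_j$ and $\gamma_j\le1/4$. Let $J$ be the largest index with $c_J\le\xi T/4$, or $0$ if there is none. Then
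$$c_J\ge\xi T/8,\qquad J\le2\log^2T,\qquad \sum_{j=1}^Jc_j\le T/2.$$

The contexts are $u_1,\dots,u_{8R}$ and $z_0,\dots,z_J$. The classifier $f_{i,j}$ abstains on $u_i$ and on every $z_{j'}$ with $j'\ne j$, and predicts $1$ elsewhere. Including $f_\bot$, there are at most $T$ classifiers.

**Hiding a block.** Draw $I$ uniformly from $\{1,\dots,8R\}$. Present $u_1,\dots,u_I$ in order, for $\ell$ rounds each. All labels are $1$, except that block $I$ has noise $1/2$. This takes at most $T/2$ rounds.

Run a copy of the learner, with the same random seed, on all $8R$ blocks with every label equal to $1$. Mark the blocks containing its first $R+1$ abstentions, or all its abstentions if there are fewer. With probability at least $3/4$, block $I$ is unmarked. There are then two possibilities.

- The learner abstains $R+1$ times before block $I$. The adversary wins, with witness $f_{I,0}$.
- The learner never abstains in block $I$, since it receives no feedback distinguishing it from the copy. Its mistakes there are $\mathrm{Bin}(\ell,1/2)$, and so number at least $k_0$ with probability $1-o(1)$.

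**Compounding.** In phase $j=0,\dots,J-1$, present $z_j$ with noise $\gamma_j$ until the learner has made $n_j$ predictions or $c_{j+1}$ rounds have passed.

We have $\gamma_jn_j\ge\sigma\xi\ell/4=\Omega_\rho(\log^4T)$. Apply Lemma 10 with $\varepsilon=\xi/4$ and $L=\log T$, revealing each action before its label. With probability $1-o(1)$, the following two statements hold in every phase.

1. The number of zero labels is at most $(1+\xi)\gamma_jc_{j+1}\le e^{4\xi}\sigma k_j=\rho k_j$.
2. If $n_j$ predictions are made, the number of wrong ones is at least $\gamma_jn_j/(1+\xi)=\sigma k_jn_j/c_j$. By concavity this is at least $k_{j+1}-k_j$.

We show by induction that, unless the adversary has won, phase $j$ begins with
$$M\ge k_j,\qquad\text{and}\qquad M^{f_{I,i}}=0,\quad A^{f_{I,i}}-A\le c_j-R\quad\text{for all }i\ge j.$$
This holds for $j=0$. By statement 1, $f_{I,j}$ is admissible throughout phase $j$. If the learner makes fewer than $n_j$ predictions, it abstains more than $c_j$ times, and the adversary wins. Otherwise statement 2 gives $M\ge k_{j+1}$, and $A^{f_{I,i}}-A$ rises by exactly $n_j$ for each $i>j$. This completes the induction.

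So with probability $3/4-o(1)$, either the adversary wins or $M_T\ge k_J$. Finally, $c_J/c_0\ge(\xi/16)\min(R,T/R)$ and $\rho-\sigma\le4\xi$, so
$$k_J\ge\frac T{128R}\cdot\frac\xi{16}\cdot e^{-4}\min(R,T/R)^\rho.\qquad∎$$

### E.2 Proof of Theorem 7

The class is $\{f_\bot,f_1,f_2,h\}$. On context $u$, exactly $f_1$ and $f_2$ predict. On $u_i$, only $f_i$ predicts, and on $v$, only $h$ predicts. Uses of $u_1$ and $u_2$ alternate over the whole game.

**Parameters.** Fix $J$ with $(2/3)^J<\theta$. Put $L=\lceil\log(8(J+2))\rceil$ and $\Gamma=T/R^2=o(1)$. For $0\le j\le J$, let
$$b_j=2L\,(T/R)^{1-(2/3)^j},\qquad \gamma_j=\frac{b_j}{10R},\qquad n_j=3^j\Big\lfloor\frac T{8\cdot3^J}\Big\rfloor.$$
As $T\to\infty$, we have $R=o(n_j)$, $\gamma_jn_j\to\infty$, $b_{j+1}^2=o(\gamma_jn_j)$, and eventually $2\gamma_j\le\Gamma$.

**State variables.** Let $P_t=\mathbb 1\{\widehat Y_t\ne\bot\}$, and let $p_t$ be its conditional mean given the past and $X_t$. The adversary can compute $p_t$ before choosing the label. Let $q_t$ be the fraction of $\{f_1,f_2\}$ that predicts, and put
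$$d_t=\sum_{s\le t}(p_s-q_s).$$
Since $\alpha>1/2$, Azuma's inequality gives $\max_t|\sum_{s\le t}(P_s-p_s)|\le R/4$ with probability $1-o(1)$. On this event, $d_t\le-2R$ implies $A_t-A_t^{f_i}>R$ for both $i$.

During the opening described below, let $x_t=M_t-\frac12(M_t^{f_1}+M_t^{f_2})$. Afterwards, let $x_t$ have increments $\mathbb 1\{Y_t=0\}(P_t-q_t)$. The difference $M_t-\frac12(M_t^{f_1}+M_t^{f_2})-x_t$ then changes only when the learner predicts $0$. It falls by one with probability at most $\Gamma$, which bounds all noise after the opening, and otherwise rises by one. By the gambler's ruin bound it stays nonnegative with probability $1-o(1)$.

Outside these two exceptional events, the adversary therefore wins whenever
$$x_t\ge0\quad\text{and}\quad d_t\le-2R.\tag{8}$$
We track $\Phi=x-\Gamma d_+$, and write $\Delta$ for the change since the current step began.

**Opening.** Alternate $u_1,u_2$. If $p_t<1/4$, use label $1$. Otherwise use noise $1/2$, and call the round a trial. Stop after $4b_0$ trials, or when $d\le-2R$.

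With probability at least $8^{-4b_0}$, every trial is a learner mistake. On this event $x$ never decreases, and gains at least $1/2$ per trial. Meanwhile $d$ gains at most $1/2$ per trial and loses at least $1/4$ in every other round. So within $O(R)$ rounds, either (8) holds, or $\Phi\ge b_0$ and $d>-2R$.

Stage $j$ will begin with $\Phi\ge b_j$, $d>-2R$, and at most $n_j$ rounds elapsed. It has up to three steps.

**Step 1: forcing mistakes.** Present $u$ for $n_j$ rounds with noise $\gamma_j$. Here $d$ is nonincreasing, and Lemma 10 with $\varepsilon=1$ gives $\Delta x\ge2\gamma_j\Delta d-L$ throughout. While $d\ge-2R-1$, we have $\Delta d\ge\Delta(d_+)-(2R+1)$. Since $2\gamma_j\le\Gamma$ and $\Delta(d_+)\le0$,
$$\Delta\Phi\ge-2\gamma_j(2R+1)-L\ge-b_j.$$
So either (8) occurs, or the step ends with $\Phi\ge0$ and $d>-2R$.

Consider the latter case. All earlier rounds had $q_t\ge1/2$, so the step began with $d\le n_j/2$. Hence $\sum p_t\ge n_j/2-2R\ge n_j/3$ over the step. By Lemma 10, except with probability $o(1)$,
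$$M\ge\gamma_jn_j/4.\tag{9}$$
If $j=J$, stop. The right side of (9) then has order $(T/R)^{2-(2/3)^J}$, as required.

**Step 2: waiting for a fluctuation.** Put $\gamma'=\gamma_j/100$. Alternate $u_1,u_2$, with noise $\Gamma$ if $p_t\ge1/2$ and noise $\gamma'$ otherwise. For both $\gamma\in\{\gamma',\Gamma\}$, the conditional mean increment of $x$ is at least $\gamma(p_t-1/2)$. Hence $\Delta(x-\gamma d)\ge Z$, where $Z$ is the martingale part of $\Delta x$. The increments of $Z$ are bounded by $1$ and have conditional variance at least $\gamma'/8$.

Stop when $Z\ge2b_{j+1}$. This happens within $n_j$ rounds with probability $1-o(1)$. To see this, choose $B$ with $b_{j+1}=o(B)$ and $B^2=o(\gamma'n_j)$, and stop $Z$ when it leaves $(-B,2b_{j+1})$ or after $n_j$ rounds. Optional stopping for $Z$ bounds the probability of a lower exit by $(2b_{j+1}+1)/B$. Optional stopping for $Z^2$ bounds the probability of no exit by $8(B+1)^2/(\gamma'n_j)$.

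The step began with $x-\gamma d\ge\Phi\ge0$, so it ends with
$$x-\gamma d\ge2b_{j+1}\quad\text{for both }\gamma\in\{\gamma',\Gamma\}.\tag{10}$$
If $d>-2R$, then $\Phi\ge2b_{j+1}-2\gamma'R\ge b_{j+1}$, and at most $3n_j=n_{j+1}$ rounds have elapsed. Begin stage $j+1$. Otherwise $-2R-n_j/2<d\le-2R$, and we proceed to Step 3.

**Step 3: using $h$.** Present $v$ for $5n_j$ rounds with noise $2\gamma'$. Now $d$ is nondecreasing, with increments at most $1$. Lemma 10 with $\varepsilon=1/2$ gives $\Delta x\ge\gamma'\Delta d-2L$ throughout. If $d$ ever lies in $(-2R-1,-2R]$, then by (10)
$$x\ge2b_{j+1}-2L-\gamma'(2R+1)\ge0,$$
so (8) holds.

Otherwise $\sum p_t\le n_j/2$ over the step. The learner then predicts at most $n_j/2+R/2\le n_j$ times, so $A\ge4n_j$, whereas $A^h\le3n_j$. All mistakes of $h$ occur in this step, and their number is binomial with mean $\gamma_jn_j/10$. By (9), $h$ is admissible except with probability $o(1)$. Since $n_j>R$, the adversary wins.

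**Accounting.** The construction uses at most $8n_J\le T$ rounds. After the opening, Lemma 10 is used with the constant $L$ at most $J+2$ times, for a total conditional failure probability of at most $1/4$. All other failures have probability $o(1)$. The conclusion therefore holds with probability at least $\frac34\,8^{-4b_0}-o(1)$. No step relied on labels being hidden. ∎

### E.3 Proof of Proposition 9

Let $\xi=(\rho-1)/(2\rho)<1/2$. Use noise $1/2$ when the learner's conditional abstention probability is at most $\xi$, and label $1$ otherwise. Every round is a mistake or an abstention with conditional probability at least $\xi$. Hence $M_T+A_T\ge\xi T/2$ with probability $1-o(1)$.

The process $\rho M_t-M_t^f$ cannot decrease on noiseless rounds. On noisy rounds its increments are bounded and have conditional mean at least $(\rho-1)/4$. With probability at least $4^{-k}$, the first $k$ noisy rounds, or all of them if there are fewer, are learner mistakes. Each of these raises the process by at least $\rho-1$.

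For a large constant $k=k(\rho)$, Azuma's inequality and a union bound over the number of later noisy rounds show that the process then stays nonnegative with probability at least $1/2$. So with probability at least $4^{-k}/2$, the classifier $f$ is admissible at time $T$ and $\mathrm{Reg}_T^\rho=A_T$. Together with the bound on $M_T+A_T$, this proves the claim. ∎
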